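\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
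\DeclareMathOperator{\Skew}{Skew}

\title{How Many Subspaces Does Lazy Zeroth-order Optimization Need?\\
Tight Bounds for High-dimensional Quadratic Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low-rank zeroth-order algorithm LOZO trains an $m\times n$ weight matrix by lazy sampling: it fixes an $n\times r$ matrix $V$ for a whole period and evaluates the loss only at points $X+BV^T$. We determine how far any method of this form can be improved on quadratic losses. The method may be randomized, choose $X$ and $V$ adaptively, and learn the entire restriction of the loss in every period. Suppose that the condition number $\kappa$ exceeds an absolute constant, $\eps\le1/2$, $m\ge n\ge 2$, and $m/r$ is large in terms of $\kappa$ and $\eps$. Then the number of periods needed to find the minimizer to relative error $\eps$ is
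\[
\Theta\Big(\min\Big\{\frac nr\sqrt\kappa\log\frac1\eps,\ \frac{n(n-1)}{r(r-1)}\Big\}\Big).
\]
Thus neither learned subspaces nor exact inner solvers beat reading gradients block by block, until there are nearly enough periods to read the whole Hessian. For $r=1$ the second term is infinite, because rank-one directions cannot see the $2\times2$ minors in the loss. For $r=2$, small $\eps$, large $\kappa$ and sufficiently large $m$, exactly $n(n-1)/2$ periods are needed. The proof rests on a resolvent identity for Gaussian matrices that survives adaptive linear measurements.
\end{abstract}

\section{Introduction}

Zeroth-order (ZO) algorithms fine-tune large language models from loss values alone, which saves the memory that back-propagation requires \citep{malladi}. Chen, Zhang, Cao, Yuan and Wen \citep{lozo} proposed LOZO, in which an $m\times n$ weight matrix is perturbed along rank-$r$ directions $UV^T$. Its distinctive ingredient is \emph{lazy sampling}. The factor $U$ changes at every step, but $V$ is kept for a period of $\nu$ steps. They show that each period is an inexact solve of the subproblem $\min_B f(X+BV^T)$, and they base their convergence theorem on this observation. In the noiseless case, their bound on the number of steps is proportional to $d\nu$, where $d=mn$.

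This view suggests many improvements. The subproblem could be solved more accurately, momentum could be carried between periods as in their LOZO-M, and $V$ could be learned from past observations. The usual lower bounds do not limit these ideas. A long period reveals the full restriction of the loss to an $mr$-dimensional subspace. For a quadratic loss, that is about $m^2r^2/2$ numbers, which can be far more than a gradient contains. Moreover, $V$ ranges over a continuum and need not respect any fixed partition into blocks.

We therefore make all work inside a period free and count only the periods. For quadratic losses in high dimension, we find their optimal number up to absolute constants. Write
\[
\Lambda:=\sqrt\kappa\log(1/\eps),\qquad N:=\binom n2\Big/\binom r2\quad(N:=\infty\text{ if }r=1),
\]
where $\kappa$ is the condition number and $\eps$ the relative distance to the minimizer. All results assume that $\kappa$ exceeds an absolute constant, $\eps\le1/2$ and $m\ge n\ge2$. Our contributions are the following.
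\begin{itemize}
\item If $m/r$ is large in terms of $\kappa$ and $\eps$, the optimal number of periods is $\Theta(\min\{(n/r)\Lambda,N\})$ (Theorem~\ref{thm-main}). The lower bound holds for all adaptive randomized methods. It covers large square matrices with $r\ll n$, and sufficiently tall matrices with any $r$.

\item The threshold $N$ has the exact constant. For $r=2$, $\eps\le1/n$, $\kappa\ge256n^8$ and sufficiently large $m$, exactly $\binom n2$ periods are needed (Theorem~\ref{thm-sharp}). For $r=1$, no number of periods depending only on $n$ suffices.

\item We determine the price of the interval $\nu$. Under the conditions of Theorem~\ref{thm-main}, if $(n/r)\Lambda\le N$, the optimal number of two-point steps is $\Theta((d+n\nu/r)\Lambda)$ (Corollary~\ref{cor-steps}). Laziness costs only a constant factor up to $\nu=mr$, and a factor proportional to $\nu$ beyond that.
\end{itemize}

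\subsection{Related Work}

\textbf{Subspace methods.} Besides LOZO \citep{lozo}, the closest work is the randomized subspace method of \citep{rso}. It permits arbitrary inner solvers and proves a nonconvex upper bound on the number of subspaces that is linear in $n/r$. Later algorithms orthogonalize the subspace gradient \citep{zomuon}, learn the subspace \citep{adasub}, or add Nesterov acceleration \citep{omiya}; see \citep{primer} for a survey. Park et al.\ \citep{park} show that many random subspace distributions have similar convergence guarantees. These results concern particular algorithms. We know of no earlier lower bound for methods that choose $V$ adaptively and see the whole restriction.

\textbf{Lower bounds.} With full gradients, $\Omega(\Lambda)$ queries are classically necessary for deterministic methods \citep{ny}. Randomized lower bounds for quadratics and linear systems appear in \citep{simchowitz,braverman,dem}, and our use of a Gaussian Hessian follows \citep{simchowitz,braverman}. Bounds for finite sums and block coordinates \citep{ws,a2bcd} refer to a fixed list of components. A loss that separates over columns cannot serve our purpose, since $\lceil n/r\rceil$ periods reveal it completely. Recent ZO lower bounds with a factor $d$ count scalar evaluations \citep{zhang,xia}; \citep{peng} also reviews such bounds for smooth and strongly convex losses. They say nothing about the number of periods when periods are long. Our argument yields an evaluation bound as well, but our claim of novelty concerns periods.

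\textbf{Tools.} Quadratic forms that vanish on rank-one matrices are the quadratic null Lagrangians of elasticity \citep{ball}. Conditioning a Gaussian matrix on an algorithm's past is standard in message passing \citep{bolthausen,cmw}. Deriving resolvent equations by Gaussian integration by parts is also standard \citep{ht}. We apply the second technique conditionally on the first, and then charge the progress of the posterior mean to the dimension of the measurements.

\section{Preliminaries}

This section fixes the class of losses and the class of methods.

\subsection{Quadratic Losses}

Throughout, $m\ge n\ge2$, $1\le r\le n$ and $d=mn$. We give $\RR^{m\times n}$ the Frobenius inner product and norm $\|\cdot\|$. Linear operators on this space are $d\times d$ matrices, with norms $\|\cdot\|_\op$ and $\|\cdot\|_F$. The operator $A\otimes\Omega$ maps $X$ to $AX\Omega^T$. We consider
\begin{equation}\label{eq-f}
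f(X)=\tfrac12\ip{X}{HX}-\ip{G}{X},\qquad I\preceq H\preceq\kappa I,\qquad X^\star=H^{-1}G .
\end{equation}

\subsection{Lazy Subspace Methods}

During a period, LOZO repeats the following step with fixed $V$ and fresh Gaussian $U$:
\[
X\leftarrow X-\alpha\,\frac{f(X+hUV^T)-f(X-hUV^T)}{2h}\,\frac{UV^T}{r}.
\]
All its evaluations in that period lie in one affine subspace. We keep only this feature.

\begin{definition}\label{def-lazy}
In period $k$, a \emph{lazy method of rank $r$} chooses $X^k\in\RR^{m\times n}$ and $V^k\in\RR^{n\times r}$ and receives the function $B\mapsto f(X^k+B(V^k)^T)$ on $\RR^{m\times r}$. After $K$ periods it outputs a matrix $\hat X$. Its choices and output are arbitrary measurable functions of a random seed and the earlier answers. We let $K^\star$ be the least $K$ for which some such method achieves $\|\hat X-X^\star\|\le\eps\|X^\star\|$ with probability at least $1/2$ on every loss \eqref{eq-f}.
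\end{definition}

This includes LOZO and LOZO-M with any $\nu$, exact subspace minimization, and methods that take derivatives with respect to $B$, such as that of \citep{rso}.

\section{Information in a Low-rank Subspace}\label{sec-info}

\textbf{Rank two can read the Hessian.} Take $X^k=0$ and let the columns of $V^k$ be coordinate vectors. The answer gives the selected columns of $G$ and all entries of $H$ that involve only those columns of $X$. Once every pair of columns has been selected together, $f$ is known.

\textbf{Rank one cannot.} For $n=2$, write $X=[x_1\ x_2]$ and let $A$ be skew-symmetric. The form $x_1^TAx_2$ is a combination of $2\times2$ minors, so it vanishes on every rank-one matrix. The curvature along a rank-one subspace is therefore independent of $A$. A period learns about $A$ only through its linear and constant terms.

The next proposition extends this example to every rank. Let $\Skew(n)$ denote the skew-symmetric $n\times n$ matrices, and define
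\[
\cW:=\Skew(m)\otimes\Skew(n).
\]
This is a space of \emph{symmetric} operators of dimension $\binom m2\binom n2$.

\begin{proposition}\label{prop-info}
Let $H=\lambda I-W$, with $\lambda$ and $G$ known and $W\in\cW$. The answer to a period $(X,V)$ is determined by
\begin{itemize}
\item the orthogonal projection of $W$ onto $\Skew(m)\otimes V\Skew(r)V^T$, and
\item the $mr+1$ linear functionals of $W$ given by $\ip{X}{WX}$ and the entries of $(WX)V$.
\end{itemize}
\end{proposition}

The first item is at most a fraction $1/N$ of $\cW$. The second is a fraction $r/n$ of a gradient, plus one scalar. The proof is in Appendix~\ref{app-comments}.

\section{The Complexity of Lazy Sampling}

This section constructs the hard loss, explains why it is hard, and states the results.

\subsection{Instance Development}\label{sec-instance}

Let $W$ be the centered Gaussian element of $\cW$ whose coordinates in a Frobenius-orthonormal basis are independent with variance
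\[
v:=\frac{d}{\dim\cW}=\frac4{(m-1)(n-1)}\le\frac{16}d .
\]
Fix $G$ with $G^TG=I_n/n$, so that $\|G\|=1$, and set
\begin{equation}\label{eq-instance}
\mu:=4/\kappa,\qquad\lambda:=2+3\mu,\qquad H:=\lambda I-W .
\end{equation}
We will see that $\|W\|_\op\le2+\mu$ with high probability. The spectrum of $H$ then lies in $[2\mu,4+4\mu]$, so the loss divided by $2\mu$ belongs to the class \eqref{eq-f}. This known scaling changes neither the information nor the minimizer, and we ignore it. Define $q\in(0,1)$ and $s$ by
\[
q+\frac1q=\lambda,\qquad s:=\frac{q^2}{1-q^2}.
\]
Then $s\sim\sqrt{\kappa/48}$ as $\kappa\to\infty$. We fix an absolute constant $\kappa_0$ such that $s\ge\sqrt\kappa/8\ge3200$ for all $\kappa\ge\kappa_0$.

\subsection{Each Unit of Progress Costs a Constant Fraction of a Gradient}

Here is an outline of the argument in Appendix~\ref{app-proof}. Let $Z_k$ be the posterior mean of the (suitably truncated) minimizer after $k$ periods, and let $\tau_k$ be its squared error. Let $\Sigma_k$ be the operator for which $\ip{Y}{\Sigma_kY}$ is the total posterior variance of $WY$. The central identity is
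\[
\ip{Z_k}{\Sigma_kZ_k}\approx\tau_k/s .
\]
It says that the method knows $WZ_k$ about $\sqrt\kappa$ times more accurately, in variance, than it knows the minimizer.

Now cut the path of $Z_k$ each time $\tau_k$ falls by a factor $1-\Theta(1/s)$. There are $\Theta(\Lambda)$ increments, and they are nearly orthogonal. By the identity, the method must know most of the action of $W$ on each of them. When $K\ll N$, Hessian blocks supply such knowledge only for matrices close to low rank. The increments are not of that kind, since they have small $H$-energy and low-rank matrices do not. Each increment therefore consumes $\Omega(d)$ of the remaining functionals, and a period supplies only $mr+1$.

\subsection{Complexity Analysis}

\begin{theorem}\label{thm-main}
There is an absolute constant $c_0>0$ with the following property. For all $\kappa\ge\kappa_0$ and $0<\eps\le1/2$ there is $m_0=m_0(\kappa,\eps)$ such that, whenever $m\ge\max\{n,m_0r\}$,
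\[
c_0\min\Big\{\frac nr\Lambda,\ N\Big\}\ \le\ K^\star\ \le\ 8\min\Big\{\frac nr\Lambda,\ N\Big\}.
\]
\end{theorem}

For very ill-conditioned losses, the threshold $N$ holds without any loss in the constant.

\begin{theorem}\label{thm-sharp}
Fix $n$, $r$, $K$, $\kappa\ge\kappa_0$ and $\eps>0$ such that
\[
\eps^2+\frac{32(K+1)}{\sqrt\kappa}<1-\frac KN .
\]
Then $K^\star>K$ for all sufficiently large $m$. In particular, suppose that some family of $r$-subsets of $\{1,\dots,n\}$ contains every pair exactly once, as is always the case for $r=2$. If $\eps\le1/n$ and $\kappa\ge\max\{\kappa_0,256n^8\}$, then $K^\star=N$ for all sufficiently large $m$.
\end{theorem}

\textbf{Difference between rank one and rank two.} Fix $n$ and let $m$ be sufficiently large. Rank two needs at most $\binom n2$ periods for every $\kappa$ and $\eps$, whereas rank one needs $\Theta(n\Lambda)$. The ratio is unbounded. In contrast, for $r\ge2$, doubling the rank changes the bounds of Theorem~\ref{thm-main} by only a constant factor.

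\begin{remark}
Both theorems hold for any number of layers of size $m\times n$, each with its own $V$. For the lower bounds, place the hard loss in one layer and known isotropic quadratics in the others. For the upper bounds, use a common $V$ and stack the layers.
\end{remark}

\subsection{Lazy Sampling with a Finite Interval}

Suppose now that, as in LOZO, a period consists of $\nu$ steps, and each step evaluates $f$ at two points of the period's subspace. Let $T^\star$ be the least number of steps $T=K\nu$ that achieves the guarantee in Definition~\ref{def-lazy}.

\begin{corollary}\label{cor-steps}
Assume the conditions of Theorem~\ref{thm-main}, with $m_0$ enlarged if necessary, and $(n/r)\Lambda\le N$. Then for every $\nu\ge1$, with absolute implied constants,
\[
T^\star=\Theta\Big(\Big(d+\frac{n\nu}r\Big)\sqrt\kappa\log\frac1\eps\Big).
\]
\end{corollary}

The theorem of \citep{lozo} concerns stationarity for nonconvex losses, so its dependence on accuracy is not comparable with ours. The corollary addresses its factor $d\nu$. On quadratics in this regime, a lazy method can achieve the factor $d+n\nu/r$, and no lazy method can do better.

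\section{Conclusion and Limitations}

On high-dimensional quadratics, one of two simple strategies is always optimal for lazy sampling, up to constants. The first reads gradients block by block and accelerates. The second reads the Hessian from pairs of columns, which requires $r\ge2$.

Our constants are far from practical, and we do not track $m_0$. For square matrices, Theorem~\ref{thm-main} requires $n/r\ge m_0$, so the separation between ranks one and two is established only for tall matrices. We do not claim that it explains the weaker performance of $r=1$ reported in \citep{lozo}. The matching algorithms store full-size matrices. The lower bounds extend to every larger class of losses, but the upper bounds are proved only for quadratics with exact values. Finally, the gradients of our hard loss are not low-rank, and methods that choose $V$ from activations or back-propagated full gradients lie outside the model.

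\appendix

\section{More Details on a Single Period}\label{app-comments}

\subsection{Proof of Proposition~\ref{prop-info}}

We have
\[
f(X+BV^T)=f(X)+\ip{(HX-G)V}{B}+\tfrac12\ip{BV^T}{H(BV^T)}.
\]
The first two terms are determined by the $mr+1$ listed functionals. For the third, observe that
\[
\ip{BV^T}{(A\otimes\Omega)(BV^T)}=\ip{B^TAB}{V^T\Omega V}.
\]
If $\Omega\in\Skew(n)$ is orthogonal to $V\Skew(r)V^T$, then $V^T\Omega V=0$. Hence only the stated projection of $W$ contributes. \qed

\subsection{The Upper Bounds}\label{app-upper}

A period gives $\nabla f(X)V$, so $\lceil n/r\rceil$ periods give a gradient. With $t$ gradients, Chebyshev iteration started at zero reaches relative error at most $2e^{-2t/\sqrt\kappa}$ \citep{saad}. For $\eps\le1/2$ it suffices to take $t=\lceil\Lambda\rceil\le2\Lambda$. Thus $K^\star\le4(n/r)\Lambda$.

For $r\ge2$, divide the columns into at most $4n/r$ groups of size at most $\lfloor r/2\rfloor$, and spend one period on each pair of groups. By Section~\ref{sec-info} this determines $f$, so $K^\star\le8n^2/r^2\le8N$. A family of $r$-subsets containing every pair exactly once has $N$ members, and gives $K^\star\le N$.

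Central differences are exact on quadratics, so one two-point step gives one partial derivative. With interval $\nu$, a gradient takes $\lceil n/r\rceil\lceil mr/\nu\rceil$ periods, which is at most $2(d+n\nu/r)$ steps. Thus $T^\star\le4(d+n\nu/r)\Lambda$.

\section{Lower Bound Analysis}\label{app-proof}

Fix $\kappa\ge\kappa_0$ and $\eps$. We consider a sequence of sizes $(m,n,r,K)$ such that
\begin{equation}\label{eq-regime}
m/r\to\infty,\qquad Kr/n\text{ is bounded},\qquad n/r\text{ either tends to infinity or is bounded}.
\end{equation}
For each size, a deterministic lazy method runs for $K$ periods on the random instance \eqref{eq-instance}. If the answers are inconsistent with the class \eqref{eq-f}, it continues in an arbitrary fixed way.

The letter $C$ denotes constants that do not change along the sequence. We write $o(1)$ for a quantity that tends to zero in probability, uniformly over the period indices, and $a\approx b$ for $a-b=o(1)$. For operators this refers to $\|\cdot\|_\op$. Since $(K+1)/d\to0$, summing second moments gives a fact that we use repeatedly:
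\begin{equation}\label{eq-union}
\text{any $K+1$ random variables with second moments at most $C/d$ are $o(1)$.}
\end{equation}

For a subspace $\cN\subseteq\cW$, choose $E_1,E_2,\dots$ such that the $E_a/\sqrt v$ form an orthonormal basis of $\cN$. Define
\[
\cS_\cN(S):=\sum_aE_aSE_a .
\]
This map does not depend on the basis, preserves positive semidefiniteness, and is additive over orthogonal sums of subspaces. Also $\tr\cS_\cN(I)=v\dim\cN$.

An orthonormal basis of $\Skew(m)$ satisfies $\sum_AA^TA=\frac{m-1}2I_m$. Hence, for $\cU\subseteq\Skew(n)$ with orthonormal basis $\{\Omega\}$,
\begin{equation}\label{eq-D}
\cS_{\Skew(m)\otimes\cU}(I)=I_m\otimes D,\qquad D:=\frac2{n-1}\sum_\Omega\Omega^T\Omega,\qquad 0\preceq D\preceq I_n,\qquad\tr D=\frac{n\dim\cU}{\binom n2}.
\end{equation}
In particular, $\EE W^2=\cS_\cW(I)=I$.

The analysis has three parts. We first record properties of $W$ that do not involve the method. We then study the posterior distribution. Finally, we count the increments of the posterior mean.

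\subsection{Properties of the Hessian}

Let $\cE$ be the event that $\|W\|_\op\le2+\mu$ and that $\ip{Y}{WY}\le\|Y\|^2$ for all $Y$ of rank at most $n/512$.

\begin{lemma}\label{lem-good}
For large $d$ we have $\PP(\cE^c)\le2e^{-d/C}$. On $\cE$, every $D$ with $0\preceq D\preceq I_n$ and $\tr D\le n/1024$ satisfies
\begin{equation}\label{eq-coercive}
\|Y\|^2\le2\ip{Y}{HY}+22\ip{Y}{Y(I_n-D)}\qquad\text{for all }Y\in\RR^{m\times n}.
\end{equation}
\end{lemma}

\begin{proof}
We use the following result of \citep{bbvh}. A centered symmetric $d\times d$ matrix $W$ with jointly Gaussian entries satisfies
\[
\EE\|W\|_\op\le2\sigma+C_1(\sigma w)^{1/2}(\log d)^{3/4},
\]
where $\sigma^2=\|\EE W^2\|_\op$, $w^2$ is the operator norm of the covariance matrix of its entries, and $C_1$ is absolute. Here $\sigma=1$ and $w^2=v$, so $\EE\|W\|_\op\le2+\mu/2$ for large $d$.

Let $\rho=\lfloor n/512\rfloor$. The second condition in $\cE$ is trivial if $\rho=0$. Otherwise, for unit $Y$ and $Y'$, the variance of $\ip{Y}{WY}-\ip{Y'}{WY'}$ is at most $v(2-2\ip{Y}{Y'}^2)\le2v\|Y-Y'\|^2$. Compare with $\sqrt{2v}\ip{\Xi}{Y}$, where $\Xi$ is a standard Gaussian $m\times n$ matrix. The Sudakov--Fernique inequality gives
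\[
\EE\sup_{\|Y\|=1,\ \mathrm{rank}\,Y\le\rho}\ip{Y}{WY}\le\sqrt{2v\rho}\,(\sqrt m+\sqrt n)\le\sqrt{128\rho/n}\le\tfrac12 .
\]
This supremum and $\|W\|_\op$ are $1$-Lipschitz in $W$ for the Frobenius norm. Gaussian concentration now gives the probability bound.

For \eqref{eq-coercive}, let $P$ project onto the eigenvectors of $D$ with eigenvalue above $1/2$. Its rank is at most $n/512$. Put $Y_1=YP$ and $Y_2=Y-Y_1$. On $\cE$ we have $0\preceq H\preceq5I$ and
\[
\|Y_1\|^2\le\ip{Y_1}{HY_1}\le2\ip{Y}{HY}+10\|Y_2\|^2 .
\]
Add $\|Y_2\|^2$ and use $\|Y_2\|^2\le2\ip{Y}{Y(I_n-D)}$.
\end{proof}

Fix a smooth, nonnegative, compactly supported function $\phi$ that equals $1/(\lambda-t)$ for $|t|\le2+2\mu$. Define
\[
R:=\phi(W),\qquad Z:=RG .
\]
On $\cE$ we have $R=H^{-1}$ and $Z=X^\star$. For every $W$ we have $\|R\|_\op\le C$ and $\|Z\|\le C$. Moreover, $R$ and $R^2$ are $C$-Lipschitz functions of $W$ in the Frobenius norm, because a Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in that norm.

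The law of $W$ is invariant under conjugation by $O\otimes O'$ for all orthogonal $O$ and $O'$. Therefore $\EE R=q_dI$ and $\EE R^2=s_dI$ for some bounded scalars $q_d,s_d\ge0$.

\subsection{The Posterior Distribution}

We give the method all the data in Proposition~\ref{prop-info}, and let $\cF_k$ be the $\sigma$-field generated by the data of the first $k$ periods. We identify linear functionals with elements of $\cW$. Let $\cM_k\subseteq\cW$ be the span of the functionals revealed in these periods, and let $W_k$ be the projection of $W$ onto $\cM_k$.

The subspace $\cM_k$ is $\cF_{k-1}$-measurable, and orthogonal components of an isotropic Gaussian are independent. It follows by induction that, conditionally on $\cF_k$,
\begin{equation}\label{eq-posterior}
W=W_k+\sum_ag_aE_a,
\end{equation}
where the $g_a$ are independent standard normal variables and the $E_a/\sqrt v$ are an orthonormal basis of the complement $\cM_k^\perp$ in $\cW$.

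Write $\cM_k$ as an orthogonal sum $\cB_k\oplus\cG_k$, where
\[
\cB_k:=\Skew(m)\otimes\sum_{j\le k}V^j\Skew(r)(V^j)^T,\qquad\dim\cG_k\le k(mr+1).
\]
Let $D_k$ be the matrix \eqref{eq-D} associated with $\cB_k$. Put $\cS_k:=\cS_{\cM_k^\perp}$, $\Sigma_k:=\cS_k(I)$ and $F_k:=\cS_{\cG_k}(I)$. The matrices $\Sigma_k$, $F_k$ and $D_k$ are positive semidefinite. As $k$ grows, $\Sigma_k$ decreases and $D_k$ increases. Furthermore,
\begin{equation}\label{eq-split}
I_m\otimes(I_n-D_k)=\Sigma_k+F_k,\qquad\tr D_k\le\frac{nK}N,\qquad\tr F_k\le\frac{32Kr}n .
\end{equation}
Finally, write $\EE_k:=\EE[\,\cdot\mid\cF_k]$ and define
\[
Z_k:=\EE_kZ,\qquad\tau_k:=s-\|Z_k\|^2 .
\]

The following lemma shows that the unknown part of the minimizer is almost orthogonal to any direction the method can name.

\begin{lemma}\label{lem-conc}
Let $S\in\{R,R^2\}$, and let $\cT$ be an $\cF_k$-measurable linear map from operators to a Euclidean space, with Hilbert--Schmidt norm $\|\cT\|_F$. Then
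\begin{equation}\label{eq-poincare}
\EE_k\|\cT(S-\EE_kS)\|^2\le C\|\cT\|_F^2/d .
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] $\EE_k\ip{Y}{Z-Z_k}^2\le C\|Y\|^2/d$ for every $\cF_k$-measurable $Y$;
\item[(b)] $\ip{Z_j}{Z_k}\approx\ip{Z_j}{Z}\approx\|Z_j\|^2$ for $j\le k$;
\item[(c)] $\ip{Z_k-Z_{k-1}}{F_k(Z_k-Z_{k-1})}\approx0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed operator $\Gamma$, the function $\ip{\Gamma}{S}$ is $C\|\Gamma\|_F$-Lipschitz in $W$. By \eqref{eq-posterior} and the Gaussian Poincar\'e inequality, its conditional variance is at most $Cv\|\Gamma\|_F^2$. Summing over the coordinates of $\cT$ gives \eqref{eq-poincare}. Claim (a) is the case $\cT(S)=\ip{Y}{SG}$.

For fixed $j$, the variables $\ip{Z_j}{Z_k-Z_j}$ with $k\ge j$, followed by $\ip{Z_j}{Z-Z_j}$, form a martingale. By (a) and Doob's inequality, their largest absolute value has second moment at most $C/d$. Now (b) follows from \eqref{eq-union}.

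For (c), recall that $F_k$ is $\cF_{k-1}$-measurable. Apply (a) at time $k-1$ to each of its eigenvectors and use Jensen's inequality. The nonnegative quantity in (c) then has expectation at most $C\,\EE\tr F_k/d\le C/d$. Sum over $k$.
\end{proof}

We next show that the resolvent equations remain valid after adaptive measurements.

\begin{lemma}\label{lem-dyson}
Put $A_k:=\EE_kR$, $Q_k:=\EE_kR^2$ and $M_k:=\lambda I-W_k-\cS_k(A_k)$. Then
\begin{equation}\label{eq-dyson}
M_kA_k\approx I,\qquad Q_k\approx A_k\big(I+\cS_k(Q_k)\big)A_k .
\end{equation}
Moreover, $q_d\to q$ and $s_d\to s$.
\end{lemma}

\begin{proof}
On $\cE$ we have $HR=I$, $HR^2=R$, and
\[
\partial_{g_a}R=RE_aR,\qquad\partial_{g_a}R^2=RE_aR^2+R^2E_aR .
\]
Gaussian integration by parts in \eqref{eq-posterior} gives $\EE_k[(W-W_k)S]=\sum_aE_a\,\EE_k\partial_{g_a}S$. Hence
\begin{align*}
I&\approx(\lambda I-W_k)A_k-\EE_k[\cS_k(R)R],\\
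A_k&\approx(\lambda I-W_k)Q_k-\EE_k[\cS_k(R)R^2+\cS_k(R^2)R].
\end{align*}
The errors here come only from $\cE^c$. The operators $HR$ and $HR^2$ are bounded, and $\sum_a\|E_a\|_F^2\le d$. So the errors have norm at most $Cd\,\PP(\cE^c\mid\cF_k)$, which is $o(1)$ by Lemma~\ref{lem-good}.

The map $\cS_k$ is $\cF_k$-measurable, and
\[
\|\cS_k\|_F^2=\sum_{a,b}\ip{E_a}{E_b}^2\le v^2\dim\cW\le16 .
\]
By \eqref{eq-poincare}, replacing $\cS_k(R)$ and $\cS_k(R^2)$ with $\cS_k(A_k)$ and $\cS_k(Q_k)$ changes the two conditional expectations by at most $C/\sqrt d$ in norm. We obtain
\[
M_kA_k\approx I,\qquad M_kQ_k\approx\big(I+\cS_k(Q_k)\big)A_k .
\]
Transposing the first relation gives $A_kM_k\approx I$. Multiplying the second on the left by the bounded operator $A_k$ then proves \eqref{eq-dyson}.

For $k=0$ we have $W_0=0$ and $\cS_0(I)=I$. Thus every limit point $(q',s')$ of $(q_d,s_d)$ satisfies $q'(\lambda-q')=1$ and $s'=q'^2(1+s')$. The first equation gives $q'\in\{q,1/q\}$, and the second forces $q'<1$. Hence $(q',s')=(q,s)$.
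\end{proof}

The next lemma says that the method cannot align the unknown part of $WZ_k$ with the eigenvectors of $W$.

\begin{lemma}\label{lem-flat}
We have
\[
\ip{Z_k}{\cS_k(A_k)Z_k}\approx q\ip{Z_k}{\Sigma_kZ_k},\qquad\ip{Z_k}{\cS_k(Q_k)Z_k}\approx s\ip{Z_k}{\Sigma_kZ_k}.
\]
\end{lemma}

\begin{proof}
View $Z_k$ as a vector in $\RR^d$ and let $\Gamma:=\sum_a(E_aZ_k)(E_aZ_k)^T$. Then $\ip{Z_k}{\cS_k(S)Z_k}=\tr(\Gamma S)$ for every $S$. Bessel's inequality gives $\sum_a\ip{Y}{E_aZ_k}^2\le v\|Y\|^2\|Z_k\|^2$, so $0\preceq\Gamma\preceq(C/d)I$. Since $q_d\to q$ and $s_d\to s$, it suffices to prove
\begin{equation}\label{eq-flat}
\tr\big(\Gamma(\EE_kS-\EE S)\big)\approx0\qquad\text{for }S\in\{R,R^2\}.
\end{equation}

\emph{Case 1: $n/r\to\infty$.} Here $K/N\le Kr^2/n^2\to0$, and $\dim\cM_K\le(K/N)d^2+Cd$. So $\dim\cM_K/d^2\to0$. If we replace $W_k$ in \eqref{eq-posterior} by a fresh Gaussian element of $\cM_k$ with coordinate variance $v$, the conditional law of the sum is the prior law of $W$. The Lipschitz property of $S$ therefore gives
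\[
\|\EE_kS-\EE S\|_F\le C\big(\|W_k\|_F+\sqrt{v\dim\cM_k}\big)\le C\big(\|W_K\|_F+\sqrt{v\dim\cM_K}\big).
\]
Summing over the orthogonal increments of $W_k$ gives $\EE\|W_K\|_F^2=v\,\EE\dim\cM_K$. Hence the right side is $\sqrt d\cdot o(1)$. As $\|\Gamma\|_F\le C/\sqrt d$, \eqref{eq-flat} follows.

\emph{Case 2: $n/r$ is bounded.} Here $K$ is bounded and $n/m\to0$. Let $\cK\subseteq\RR^m$ be the span of the columns of $X^1,\dots,X^k$ and $Z_k$. Then $\dim\cK\le(K+1)n$.

Let $O$ be any orthogonal matrix that fixes $\cK$ pointwise. Conjugation by $O\otimes I_n$ preserves $\cW$ and $\cB_k$. For $j\le k$, it also preserves the functional $\ip{X^j}{WX^j}$ and the family of functionals $\{\ip{B(V^j)^T}{WX^j}:B\in\RR^{m\times r}\}$. So it preserves $\cM_k^\perp$. Since $OZ_k=Z_k$, the operator $\Gamma$ commutes with $O\otimes I_n$.

It follows that $\Gamma$ leaves $\cK^\perp\otimes\RR^n$ invariant and acts there as $I\otimes\Gamma_0$, for some $n\times n$ matrix with $0\preceq\Gamma_0\preceq(C/d)I_n$. The difference $\Gamma-I_m\otimes\Gamma_0$ has rank at most $n\dim\cK$ and norm at most $C/d$. Its contribution to \eqref{eq-flat} is at most $Cn/m\to0$ in absolute value.

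The remaining contribution is $\ip{\Gamma_0}{\cT(\EE_kS-\EE S)}$, where $\cT$ is the partial trace over $\RR^m$. We have $\|\cT\|_F^2=mn^2$. By \eqref{eq-poincare} at time $0$ and Jensen's inequality, $\EE\|\cT(\EE_kS-\EE S)\|^2\le Cn$. Since $\|\Gamma_0\|\le C\sqrt n/d$, this contribution has second moment at most $C/m^2$.
\end{proof}

Combining these lemmas gives the central estimates.

\begin{lemma}\label{lem-key}
We have $\|Z\|^2\approx s$, and every $\cF_K$-measurable $\hat X$ satisfies
\begin{equation}\label{eq-output}
\|\hat X-Z\|^2\ge\tau_K-o(1).
\end{equation}
For $j\le k\le\ell\le K$, the increment $Y=Z_k-Z_j$ satisfies
\begin{equation}\label{eq-increment}
\|Y\|^2\approx\tau_j-\tau_k,\qquad\ip{Y}{\Sigma_\ell Y}\le\frac{4\tau_j}s+o(1),\qquad\ip{Y}{HY}\le\frac{4\tau_j}s+o(1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq-poincare} at time $0$, the variable $\|Z\|^2=\ip{G}{R^2G}$ has variance at most $C/d$. So do its conditional expectations. Thus $\|Z\|^2\approx\ip{G}{Q_kG}\approx s$. Lemma~\ref{lem-conc}(b) now gives $\|Z-Z_k\|^2\approx\tau_k$ and $\|Y\|^2\approx\tau_j-\tau_k$. In particular, $-o(1)\le\tau_k\le\tau_j+o(1)$.

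Let $U$ be an $\cF_K$-measurable matrix of unit norm such that $\hat X-Z_K$ is a multiple of $U$. Then $\|\hat X-Z\|^2\ge\|Z-Z_K\|^2-\ip{U}{Z-Z_K}^2$, and Lemma~\ref{lem-conc}(a) proves \eqref{eq-output}.

Evaluate the second relation of \eqref{eq-dyson} as a quadratic form at $G$, using $A_kG=Z_k$. With Lemma~\ref{lem-flat}, this yields
\begin{equation}\label{eq-central}
\tau_k\approx\ip{Z_k}{\cS_k(Q_k)Z_k}\approx s\ip{Z_k}{\Sigma_kZ_k}.
\end{equation}
Since $\Sigma_\ell\preceq\Sigma_k\preceq\Sigma_j$, we have $\ip{Y}{\Sigma_\ell Y}\le2\ip{Z_j}{\Sigma_jZ_j}+2\ip{Z_k}{\Sigma_kZ_k}$. This proves the second claim of \eqref{eq-increment}.

On $\cE$ we have $HZ=G$, and therefore
\[
\ip{Z-Z_k}{H(Z-Z_k)}=\ip{G}{Z-Z_k}-\ip{Z_k}{(W-W_k)Z_k}+\ip{Z_k}{(\lambda I-W_k)Z_k-G}.
\]
The first two terms on the right have second moments at most $C/d$, by Lemma~\ref{lem-conc}(a) and \eqref{eq-posterior}. By the first relation of \eqref{eq-dyson}, the third equals $\ip{Z_k}{\cS_k(A_k)Z_k}+o(1)$. Lemma~\ref{lem-flat} and \eqref{eq-central} then give
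\[
\ip{Z-Z_k}{H(Z-Z_k)}\approx q\tau_k/s .
\]
The last claim follows because $Y=(Z-Z_j)-(Z-Z_k)$, $q<1$, and $H\succeq0$ on $\cE$.
\end{proof}

\subsection{Proofs of the Main Results}

Suppose that a randomized method succeeds with probability at least $1/2$ on every loss \eqref{eq-f}. By averaging, some value of its seed gives a deterministic method for which $\cE$ holds and the output is successful with probability at least $\PP(\cE)/2$. By Lemma~\ref{lem-key}, we reach a contradiction once we show that
\begin{equation}\label{eq-goal}
\PP\big(\tau_K\ge(\eps^2+\delta)s\big)\to1\qquad\text{for some fixed }\delta>0 .
\end{equation}
The upper bounds were proved in Appendix~\ref{app-upper}.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Take $c_0=10^{-8}$. If no $m_0$ works, there is a sequence of successful methods with $m/r\to\infty$ and $K\le c_0\min\{(n/r)\Lambda,N\}$. A subsequence satisfies \eqref{eq-regime}. By \eqref{eq-split},
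\[
\tr D_\ell\le n/1024\quad\text{for all }\ell\le K,\qquad\tr F_K\le32c_0\Lambda .
\]
Insert \eqref{eq-split} and \eqref{eq-increment} into \eqref{eq-coercive}. For $j\le k\le\ell$ and $Y=Z_k-Z_j$, we obtain
\begin{equation}\label{eq-charge}
\|Y\|^2\le\frac{96\tau_j}s+22\ip{Y}{F_\ell Y}+o(1).
\end{equation}

\emph{One period makes little progress.} Take $j=k-1$ and $\ell=k$. By Lemma~\ref{lem-conc}(c) and \eqref{eq-increment},
\begin{equation}\label{eq-jump}
\tau_k\ge(1-96/s)\tau_{k-1}-o(1).
\end{equation}

\emph{Each level costs a constant amount of trace.} Define the deterministic quantities
\[
a_i:=(1-400/s)^i\,\tau_0,\qquad J:=\Big\lfloor\frac{s\log(1/\eps)}{1600}\Big\rfloor\ge\frac{s\log(1/\eps)}{3200}\ge\frac\Lambda{25600}.
\]
We have $\tau_0=s-q_d^2\ge s-1$ for large $d$, and $(1-400/s)^J\ge e^{-800J/s}\ge\sqrt\eps$. Hence $a_J\ge(s-1)\sqrt\eps\ge2\eps^2s$. To prove \eqref{eq-goal}, it suffices to show that $\PP(\tau_K\le a_J)\to0$.

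On the event $\tau_K\le a_J$, let $k_i$ be the first index with $\tau_{k_i}\le a_i$, for $0\le i\le J$. Our error terms are uniform over periods, so all estimates apply at these random indices. By \eqref{eq-jump},
\[
(1-96/s)a_i-o(1)\le\tau_{k_i}\le a_i .
\]
The increments $Y_i:=Z_{k_{i+1}}-Z_{k_i}$, for $0\le i<J$, therefore satisfy
\[
\|Y_i\|^2\ge304a_i/s-o(1).
\]
In particular, their norms stay bounded away from zero with probability tending to one. Apply \eqref{eq-charge} with $\ell=K$. Since $96/304<1/2$, outside an event of vanishing probability we get
\[
\ip{Y_i}{F_KY_i}\ge\|Y_i\|^2/44\qquad\text{for all }i<J .
\]
The number $J$ is fixed. By Lemma~\ref{lem-conc}(b), the Gram matrix of the normalized increments $Y_i/\|Y_i\|$ tends to the identity. Summing over $i$ gives $J/44\le(1+o(1))\tr F_K$. Outside an event of vanishing probability, this implies
\[
\Lambda/25600\le J\le45\tr F_K\le1440\,c_0\Lambda ,
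\]
which is false. Hence $\PP(\tau_K\le a_J)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
Suppose that successful methods exist along a sequence $m\to\infty$ with $n,r,K$ fixed. Then \eqref{eq-regime} holds.

Since $G^TG=I_n/n$, for each orthogonal $n\times n$ matrix $O'$ there is an orthogonal $O$ with $OGO'^T=G$. Then $Z$ and $OZO'^T$ have the same law, so $\EE Z^TZ=(s_d/n)I_n$. The entries of $Z^TZ$ are $C$-Lipschitz in $W$, and thus have variance at most $C/d$. Hence $Z^TZ\approx(s/n)I_n$.

Put $Y_0=Z_0$, $Y_k=Z_k-Z_{k-1}$ for $1\le k\le K$, and $Y_{K+1}=Z-Z_K$. For $j<k$, each entry of $Y_j^TY_k$ is the inner product of $Y_k$ with a bounded $\cF_{k-1}$-measurable matrix. By Lemma~\ref{lem-conc}(a) and Jensen's inequality, $Y_j^TY_k\approx0$. With $P:=I_n-D_K$, the bound on $\tr D_K$ in \eqref{eq-split} therefore gives
\[
\Big(1-\frac KN\Big)s-o(1)\le\ip{Z}{ZP}\approx\sum_{k=0}^{K+1}\ip{Y_k}{Y_kP}.
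\]
The first summand is at most $1+o(1)$, and the last is at most $\tau_K+o(1)$. For $1\le k\le K$, we have $I_m\otimes P\preceq\Sigma_k+F_k$. By \eqref{eq-increment} and Lemma~\ref{lem-conc}(c), the $k$-th summand is at most $4\tau_{k-1}/s+o(1)\le4+o(1)$. We conclude that
\[
\frac{\tau_K}s\ge1-\frac KN-\frac{4K+1}s-o(1)\ge1-\frac KN-\frac{32(K+1)}{\sqrt\kappa}-o(1),
\]
which proves \eqref{eq-goal}.

For the second statement, take $K=N-1$. Since $N<n^2/2$ and $\sqrt\kappa\ge16n^4$, we have $\eps^2+32N/\sqrt\kappa\le2/n^2<1/N$. Thus $K^\star\ge N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-steps}]
Theorem~\ref{thm-main} gives $T^\star\ge\nu K^\star\ge c_0(n\nu/r)\Lambda$. It remains to show that, for $d$ large in terms of $\kappa$ and $\eps$, no method succeeds with at most $c_0d\Lambda$ evaluations, even at unrestricted points. This gives $T^\star\ge c_0d\Lambda/2$.

Each evaluation reveals one linear functional $\ip{X}{WX}$. Group the evaluations into $K$ consecutive batches of size at most $\lceil\sqrt d\rceil$, so that $K\le C\sqrt d$. Let $\cM_k$ be the span of the functionals in the first $k$ batches, and put $\cB_k=\{0\}$ and $\cG_k=\cM_k$. Then \eqref{eq-union} holds as $d\to\infty$, and \eqref{eq-posterior} holds by induction over single evaluations. Also $D_k=0$ and $\tr F_K\le16c_0\Lambda$. Case 1 of Lemma~\ref{lem-flat} applies because $\dim\cM_K/d^2\to0$.

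The only other change is in Lemma~\ref{lem-conc}(c), since $F_k$ need not be $\cF_{k-1}$-measurable. Its proof applies to $F_{k-1}$, and $\|F_k-F_{k-1}\|_\op\le v\lceil\sqrt d\rceil\to0$. So (c) still holds, and the proof of Theorem~\ref{thm-main} gives \eqref{eq-goal}.
\end{proof}

\end{document}
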